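\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Recovering Persistence Diagrams from Noisy and Sparse Data]
{The Optimal Rate for Recovering Persistence Diagrams from Noisy and Sparse Atomic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Atom probe tomography misses most atoms of a specimen and displaces the others.
We show that the persistence diagram of the complete, undisturbed specimen can
still be estimated from one such experiment, at any known detection rate and any
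known level of Gaussian noise. The only assumption on the material is that its
atoms keep a fixed distance apart. For a specimen of volume $n$ in $\R^d$,
$d\ge3$, the 1-Wasserstein error per unit volume is at most of order
$(\log n)^{-1/(d+1)}$ in every homological degree. For 1-dim holes no estimator
does better, even if every atom is detected. In three dimensions the minimax rate
is therefore exactly $(\log n)^{-1/4}$. The estimator combines an adaptive form
of deconvolution with a new stability property of persistence diagrams. The lower
bound builds an error-correcting code into the specimen.
\end{abstract}

\maketitle

\section{Introduction}

Atom probe tomography (APT) records the positions of millions of atoms in a
metallic specimen, but the record is damaged in two ways. Roughly two atoms in
three are never detected, and the others are displaced by an amount comparable
to the distance between neighbors. Maroulas, Putman Micucci and Spannaus
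\cite{MMS} showed on synthetic data that persistence diagrams computed from such
a record still separate body-centered from face-centered cubic lattices. Their
goal is to describe the local atomic environment of high-entropy alloys, whose
structure is not known in advance. The diagrams they use, however, belong to the
damaged point cloud, in which holes of the material have been destroyed and
others created. This raises a basic question. Can one recover the persistence
diagram of the material itself, and how accurately?

Stability theorems \cite{CEH,ST} do not answer this, since they bound the effect
of a perturbation by its size, and here the perturbation is not small. A lattice
can be recovered from a random perturbation \cite{Yakir}, and so can a
crystalline measure \cite{AS}, but these results use a discrete spectrum, which a
disordered material lacks. Minimax theory for persistence diagrams \cite{CGLM}
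and for manifolds under Gaussian noise \cite{GPVW} concerns a fixed object that
is sampled more and more densely. In APT a typical hole is formed by a few atoms,
each seen at most once. The closest results we know treat the two kinds of damage
separately and for simpler targets. Klusowski and Wu \cite{KW} estimate the
number of components of a graph from a random set of its vertices. Dedecker and
Michel \cite{DM} show that a probability measure observed through Gaussian noise
is estimated in Wasserstein distance at the rate $(\log n)^{-1/2}$, whatever the
dimension.

In this work we answer the question for arbitrary materials. Let $X$ be a
configuration of atoms at mutual distance at least one in a cube of volume $n$ in
$\R^d$, $d\ge3$. Let $Y$ be its APT record, and let $D_1(X)$ be its 1-dim
Vietoris--Rips diagram, computed up to a fixed and sufficiently large threshold.
We prove that
\begin{equation}\label{eq:main}
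\inf_{\widehat D}\ \sup_X\ \frac1n\,\E\,W_1\bigl(\widehat D(Y),D_1(X)\bigr)
\ \asymp\ (\log n)^{-1/(d+1)} .
\end{equation}
Thus the volume needed for accuracy $\varepsilon$ in three dimensions is
$\exp(\Theta(\varepsilon^{-4}))$. The fraction of missing atoms affects only the
constants.

The exponent arises as follows. To reach accuracy $1/R$, one may cut the specimen
into cubes of side $R$. Deconvolving one atom to resolution $1/R$ multiplies the
variance by $\exp(CR^2)$, so doing this for a whole cube would cost
$\exp(CR^{d+2})$. But to decide which edges are present at one typical threshold,
only about $R^{d-1}$ atoms of the cube need full resolution. This lowers the cost
to $\exp(CR^{d+1})$, and our lower bound shows that nothing more can be saved.

Our contributions are the following.
\begin{enumerate}
\item A stability theorem for the change in a diagram caused by cutting a
complex (Theorem~\ref{thm:stability}).
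\item An estimator attaining the rate in Eq.~\eqref{eq:main} in every
homological degree (Theorem~\ref{thm:upper}).
\item The matching lower bound for 1-dim holes (Theorem~\ref{thm:lower}).
\item The consequences for the cardinality distance $d_p^c$ used in \cite{MMS}.
Recovery in that distance is impossible (Proposition~\ref{prop:dpc}), but it
takes place at the rate in Eq.~\eqref{eq:main} once bars shorter than a random
cutoff are discarded (Corollary~\ref{cor:dpc}).
\end{enumerate}

Section~\ref{sec:background} gives the definitions. Section~\ref{sec:stability}
proves the stability theorem, and Section~\ref{sec:upper} constructs the
estimator. Section~\ref{sec:lower} proves optimality, and
Section~\ref{sec:conclusions} lists what remains open.

\section{Persistent Homology Background}\label{sec:background}

We refer to \cite{EH} for persistent homology. Throughout, we fix a dimension
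$d\ge3$, a degree $k\ge0$, an integer threshold $T\ge1$, a detection rate
$0<\eta\le1$ and a noise level $\tau>0$. Homology has coefficients in $\F_2$.
The letter $C$ denotes a positive constant that depends only on the fixed
parameters and may change from line to line.

\begin{definition}
A \emph{specimen} of volume $n$ is a set $X\subset[0,n^{1/d}]^d$ whose points,
called atoms, are at mutual distance at least $1$. The class of these sets is
$\mathcal X_n$. The \emph{APT record} $Y$ is the unlabeled point cloud obtained
by keeping each atom with probability $\eta$ and adding $\mathcal N(0,\tau^2I)$
noise to it, all independently. An \emph{estimator} is a function of $Y$, which
may also depend on $n$ and the fixed parameters.
\end{definition}

A specimen has at most $Cn$ atoms, and a ball of bounded radius contains at most
$C$ of them.

\begin{definition}
A \emph{filtration} of a finite simplicial complex $L$ is a function
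$f:L\to[0,\infty)$ whose sublevel sets $L_r=\{f\le r\}$ are subcomplexes. Its
diagram $D(L,f)$ is the multiset of birth and death pairs of the bars of
$(H_k(L_r))_{0\le r<T}$. Bars that reach the threshold have death $T$, and bars
of length zero are omitted. The Vietoris--Rips diagram $D_k(X)$ is obtained by
filtering the subsets of $X$ by diameter. Its sublevel sets are written $VR_r(X)$.
\end{definition}

\begin{definition}
The Wasserstein distance $W_1(D,D')$ is the least total $\ell^\infty$ length of
a matching of $D$ with $D'$, where points may also be matched to the diagonal.
For $c>0$, $p\ge1$ and $|D|\le|D'|$, the cardinality distance \cite{MM,SVV} is
the metric
\[
d_p^c(D,D')=\Bigl(\frac1{|D'|}\Bigl(\min_\pi\sum_{x\in D}
\min(c,\|x-\pi(x)\|_\infty)^p+c^p(|D'|-|D|)\Bigr)\Bigr)^{1/p},
\]
where $\pi$ ranges over the injections $D\to D'$.
\end{definition}

A \emph{test function} is a function $F(r,s)$ on $\R^2$ that is 1-Lipschitz for
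$\|\cdot\|_\infty$ and vanishes for $r\ge s$. Write $F(D)=\sum_{x\in D}F(x)$.
Kantorovich duality, with the diagonal collapsed to a point, gives
\begin{equation}\label{eq:duality}
W_1(D,D')=\sup_F\,\bigl(F(D)-F(D')\bigr).
\end{equation}
The cellular stability theorem of Skraba and Turner \cite[Theorem 4.7]{ST} gives
\begin{equation}\label{eq:cellular}
W_1\bigl(D(L,f),D(L,g)\bigr)\le\sum_{\sigma\in L}|f(\sigma)-g(\sigma)|.
\end{equation}
To account for the threshold, apply their theorem to $\min(f,T)$ and $\min(g,T)$,
extended by the value $T$ to the cone over $L$.

We measure errors by $W_1$ for the following reason.

\begin{proposition}\label{prop:dpc}
Let $T\ge2$ and let $n$ be large. Every estimator satisfies
$\sup_{X\in\mathcal X_n}\E\,d_p^c(\widehat D,D_1(X))\ge c/4$.
\end{proposition}

\begin{proof}
A rhombus with unit sides and short diagonal $1+t$ has one 1-dim bar $[1,1+t)$
for small $t>0$, and none for $t=0$. Let $X_t$ consist of $m$ such rhombi and $m$
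unit squares, at mutual distance greater than $T$. The diagrams of $X_t$ and
$X_0$ have $2m$ and $m$ points, so their distance is at least $c/2$. The laws of
the two records converge to each other in total variation as $t\to0$. The
triangle inequality gives the claim.
\end{proof}

The same example shows that, when bars of length zero are omitted, the continuity
theorem for $d_p^c$ in \cite{MMS} needs a hypothesis such as distinct pairwise
distances.

\section{Stability Properties for the Wasserstein Distance}\label{sec:stability}

Removing $m$ simplices changes each persistent Betti number by at most $m$. This
is the basis of the block approximations in \cite{HST}. We need to know how that
change itself responds to errors in the filtration.

Let $\delta=1/R$ with $R$ a positive integer, and call $\delta\Z$ the grid. For
grid values $r,s$, let $\beta_{L,f}(r,s)$ be the rank of $H_k(L_r)\to H_k(L_s)$
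if $0\le r\le s<T$, and zero otherwise. For a diagram $D$ on the grid, let
$\beta_D(r,s)$ count its points $(b,b')$ with $b\le r\le s<b'$. Then
$\beta_{L,f}=\beta_D$ for $D=D(L,\lceil f\rceil)$, where $\lceil f\rceil$ is $f$
rounded up to the grid. Put
\[
\square F(r,s)=F(r,s+\delta)-F(r+\delta,s+\delta)-F(r,s)+F(r+\delta,s).
\]
For finitely supported $H:(\delta\Z)^2\to\R$, define the seminorm
$\|H\|_*=\sup_F\sum H\,\square F$, the supremum being over test functions. Since
$\square F(r,s)=0$ for $r>s$, the sum of $\square F$ over $b\le r\le s<b'$
telescopes to $F(b,b')$. Hence, by Eq.~\eqref{eq:duality},
\begin{equation}\label{eq:norm}
\|\beta_D-\beta_{D'}\|_*=W_1(D,D')
\end{equation}
for diagrams on the grid.

\begin{theorem}[Stability of Increments]\label{thm:stability}
Let $L\subset L'$ be finite complexes that differ by $m$ simplices. For a
filtration $f$ of $L'$, put $\Delta_f=\beta_{L',f}-\beta_{L,f}$.
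\begin{enumerate}
\item[(i)] $\|\Delta_f\|_*\le4Tm$.
\item[(ii)] If $f$ and $g$ have the same sublevel sets at all grid values outside
a finite set $E$, then $\|\Delta_f-\Delta_g\|_*\le24\,m\,\delta|E|$.
\end{enumerate}
\end{theorem}

Note that the bound in (ii) does not depend on the number of simplices at which
$f$ and $g$ differ. Write $\tv$ for the sum of the absolute increments of a
function on the grid.

\begin{lemma}\label{lem:variation}
If $m=1$, then $\tv\Delta_f(r,\cdot)\le4$ and $\tv\Delta_f(\cdot,s)\le4$ for all
$r,s$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the extra simplex, and let $Z_r$ and $B_r$ be the $k$-cycles and
$k$-boundaries of $L_r$. On the triangle $0\le r\le s<T$ we have
$\beta_{L,f}=\dim(Z_r+B_s)-\dim B_s$. If $\dim\sigma=k+1$, this gives
\[
\Delta_f(r,s)=\one[f(\sigma)\le s,\ \partial\sigma\in B_s]
-\one[f(\sigma)\le s,\ \partial\sigma\in Z_r+B_s].
\]
If $\dim\sigma=k$, it gives
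$\Delta_f(r,s)=\one[f(\sigma)\le r,\ \partial\sigma\text{ bounds in }L_r]$.
Otherwise $\Delta_f=0$. Each indicator is nondecreasing in $r$ and in $s$. After
extension by zero outside the triangle, it has variation at most $2$ on every row
and column.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Adding the simplices one at a time, we may assume $m=1$. A first difference of a
test function is at most $\delta$ in absolute value. Summation by parts in either
variable therefore gives
\begin{equation}\label{eq:parts}
\|H\|_*\le\delta\sum_r\tv H(r,\cdot),\qquad
\|H\|_*\le\delta\sum_s\tv H(\cdot,s).
\end{equation}
Part (i) follows from Lemma~\ref{lem:variation}.

For (ii), let $H=\Delta_f-\Delta_g$. It has variation at most $8$ on every row
and column, and $H(r,s)=0$ when neither $r$ nor $s$ is in $E$. Let
$\underline r$ be the largest grid value that is at most $r$ and not in $E$, and
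put $H'(r,s)=H(\underline r,s)$. Then $H'$ vanishes for $s\notin E$, and
$\tv H'(\cdot,s)\le8$. Also $H-H'$ vanishes for $r\notin E$, and its variation in
$s$ is at most $16$. Apply the second bound in Eq.~\eqref{eq:parts} to $H'$ and
the first to $H-H'$.
\end{proof}

\section{Recovery from Materials Data}\label{sec:upper}

\begin{theorem}[Recovery Theorem]\label{thm:upper}
For every $n\ge2$ there is an estimator $\widehat D$ such that
\[
\sup_{X\in\mathcal X_n}\ \frac1n\,\E\,W_1\bigl(\widehat D(Y),D_k(X)\bigr)
\le C(\log n)^{-1/(d+1)} .
\]
\end{theorem}

To prove Theorem~\ref{thm:upper}, we imagine an ideal instrument that sees every
atom coarsely and can magnify a few of them. We first show that the mean result
of using this instrument can be estimated from $Y$. We then show that the
instrument suffices to compute the diagram.

Let $R=2^J\le n^{1/d}$, $\delta=1/R$, $N=R^{d-1}$, and $h_m=2^m\delta$ for
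$0\le m\le J$. Fix a probability density $\psi=\phi^2$, where $\phi\ge0$ is smooth
and supported in the ball of radius $1/8$. The \emph{reading of level $m$} of an
atom $x$ is
\[
z_{x,m}=x+h_m\zeta_{x,m},
\]
where the $\zeta_{x,m}$ are independent with density $\psi$. Level $J$ is the
coarsest. The readings are a device of the proof and are not observed.

For $\ell=1,2,4,\dots,R$, let $\mathcal Q_\ell$ be the set of half-open dyadic
cubes of side $\ell$ that meet $[-1,n^{1/d}+1]^d$. There are at most $Cn/\ell^d$
of them. Fix $C_0\ge56$ such that none can contain more than $C_0R^d=C_02^JN$
readings of level $J$.

\begin{definition}
A \emph{procedure} on a cube $Q$ is a deterministic measurable rule of the
following form. It receives the set of level-$J$ readings that lie in $Q$. If
there are more than $C_0R^d$, it outputs $0$. Otherwise it adaptively requests
other readings of these atoms, referring to each atom by its level-$J$ reading.
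It requests no reading twice, and at most $C_02^mN$ readings of level $m$. It then
outputs a number $G_Q\in[-1,1]$. These rules apply to all values of the readings,
including those that no specimen could produce.
\end{definition}

The next lemma uses deconvolution kernels \cite{SC} and the
inclusion--exclusion weights familiar from subgraph sampling \cite{KW}. The
truncation of a product of rapidly convergent series is in the spirit of
Sherstov's robust polynomials \cite{Sherstov}.

\begin{lemma}\label{lem:inversion}
Fix $\ell$ and a procedure on each $Q\in\mathcal Q_\ell$. There are functions
$\widehat G_Q$ of $Y$ such that, for every $X\in\mathcal X_n$,
\[
|\E\widehat G_Q-\E G_Q|\le2R^{-3},\qquad
\Var\sum_{Q\in\mathcal Q_\ell}\widehat G_Q\le n\exp(CR^{d+1}).
\]
\end{lemma}

\begin{proof}
Put $w_Q(x)=(1+\dist(x,Q))^{-d-1}$. Then
\begin{equation}\label{eq:w}
\sum_{x\in X}w_Q(x)\le CR^d,\quad \sum_{Q\in\mathcal Q_\ell}w_Q(x)\le C,\quad
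w_Q(x+z)\le(1+|z|)^{d+1}w_Q(x).
\end{equation}

\emph{Step 1: band-limited densities.} Say that a function has bandwidth $\nu$
if its Fourier transform is supported in $\{|\xi|\le\nu\}$. Let $\chi$ be smooth,
real and even, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. For
$\nu\ge1$, define $\phi_\nu$ by
$\widehat{\phi_\nu}(\xi)=\widehat\phi(\xi)\chi(4\xi/\nu)$, and put
$\psi_\nu=\phi_\nu^2/\int\phi_\nu^2$. This is a probability density of bandwidth
$\nu$. Every Schwartz seminorm of $\phi-\phi_\nu$ decays faster than any power of
$\nu$, and $\int\phi_\nu^2$ is bounded below. Hence
\[
|\psi_\nu(z)-\psi(z)|\le C\nu^{-12}(1+|z|)^{-2d-1}.
\]
For an integer $i\ge0$, called a \emph{label}, put
\[
p_{m,i}(z)=h_m^{-d}\psi_{2^{i+m/4}}(z/h_m),\qquad
u_{m,i}=p_{m,i}-p_{m,i-1},\qquad p_{m,-1}=0 .
\]
Then $\sum_iu_{m,i}(z-x)$ is the density of $z_{x,m}$, and $u_{m,i}$ has
bandwidth $R\,2^{i-3m/4}$. For $i\ge1$,
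\begin{equation}\label{eq:u}
\|u_{m,i}\|_1\le C2^{-12i-3m},\qquad
\int_Q|u_{J,i}(z-x)|\,dz\le C2^{-12i-3J}w_Q(x).
\end{equation}
For $i=0$ the corresponding bounds are $1$ and $Cw_Q(x)$.

\emph{Step 2: expansion of the mean.} Fix $Q$. An \emph{entry} is a triple
$(m,i,z)$ consisting of a level, a label and a point. A \emph{transcript} $o$ of
an atom $x$ has one of three forms, each with a weight $U(o,x)$.
\begin{itemize}
\item It is \emph{blank}, with weight $1$.
\item It is a \emph{ghost}, that is, a single entry $(J,i,z)$ with $z\in Q$, with
weight $-u_{J,i}(z-x)$.
\item It is a \emph{list} of entries $(m,i_m,z_m)$ of distinct levels, including
level $J$ with $z_J\in Q$, with weight $\prod_mu_{m,i_m}(z_m-x)$.
\end{itemize}
Integration in $o$ means summing over forms, levels and labels, and integrating
over the points. The blank and the ghosts have total weight
$\mathbb P(z_{x,J}\notin Q)$.

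For a finite family $\mathbf o$ of transcripts, let $G(\mathbf o)$ be the output
of the procedure if the lists consist of exactly the readings used in one run.
Otherwise let $G(\mathbf o)=0$. This function is symmetric, and it ignores
blanks, ghosts and labels. Since the readings are independent,
\begin{equation}\label{eq:expansion}
\E G_Q=\int G(\mathbf o)\prod_{x\in X}U(o_x,x)\,d\mathbf o ,
\end{equation}
and the integral converges absolutely.

Let $C_*\ge1$ be a constant chosen below. Call $\mathbf o$ \emph{admissible} if,
for each $i\ge1$, at most $C_*N8^{-i}$ entries have label $i$, and if at most
$C_*R^d$ ghosts have label $0$. Let $G^*$ equal $G$ on admissible families and
zero elsewhere.

\emph{Step 3: the truncation error.} Suppose that the laws of the readings are
replaced by nonnegative measures. Let their masses be at most $1+\epsilon(x)$ for
the level-$J$ reading of $x$, and at most $1+\epsilon_m$ for a requested reading
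of level $m$. Normalizing these measures shows that the total mass of all runs is
at most
\begin{equation}\label{eq:mass}
\exp\Bigl(\sum_x\epsilon(x)+C_0N\sum_m2^m\epsilon_m\Bigr).
\end{equation}

Consider the part of Eq.~\eqref{eq:expansion} in which $i\ge1$ is the largest
label whose quota is exceeded. This condition does not involve labels below $i$.
Summing over those labels and the blanks replaces them by the probability laws
$p_{m,i-1}$, including at level $J$ the outcome ``outside $Q$''. Take absolute
values of the remaining weights, and multiply by $2^{8i}$ for each entry of label
$i$. By Eq.~\eqref{eq:u} we may take $\epsilon_m=C2^{-4i-3m}$ and
$\epsilon(x)=C2^{-4i}R^{-3}w_Q(x)$. So the bound \eqref{eq:mass} is at most
$\exp(C_1N2^{-4i})$, with $C_1$ independent of $C_*$.

At least $n_i=\lfloor C_*N8^{-i}\rfloor+1$ entries have label $i$. If
$C_*\ge C_1$, this part therefore contributes at most
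\[
e^{n_i}2^{-8in_i}\le2^{-6in_i}\le2^{-6i}\,2^{-6(n_i-1)}
\le2^{-6i}n_i^{-3/2}\le2^{-3i/2}N^{-3/2}.
\]
The sum over $i\ge1$ is at most $N^{-3/2}\le R^{-3}$.

The remaining inadmissible families have more than $C_*R^d$ ghosts of label $0$.
Take absolute values of all weights and multiply by $e$ for each such ghost. Now
$\epsilon(x)=Cw_Q(x)$ and $\epsilon_m=C2^{-3m}$. The contribution is at most
$\exp((C_2-C_*)R^d)$, with $C_2$ independent of $C_*$. Choose $C_*=C_1+C_2+1$.
Then replacing $G$ by $G^*$ changes Eq.~\eqref{eq:expansion} by at most $2R^{-3}$.

\emph{Step 4: deconvolution.} For a nonblank transcript, $U(o,\cdot)$ has
bandwidth
\[
\omega(o)=R\sum_{(m,i,z)\in o}2^{i-3m/4}\ \ge\ R^{1/4}.
\]
Put $\omega=0$ for the blank. By the Cauchy--Schwarz inequality,
$\omega(o)^2\le CR^2\sum4^i2^{-5m/4}$, the sum again being over the entries of
$o$. If $G^*(\mathbf o)\ne0$, there are at most $C2^mN$ entries of level $m$ and
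label $0$, and at most $CN8^{-i}$ entries of label $i\ge1$. Consequently
\begin{equation}\label{eq:budget}
\sum_x\omega(o_x)^2\le CR^2N\Bigl(\sum_m2^{-m/4}+\sum_i2^{-i}\Bigr)\le CR^{d+1}.
\end{equation}

For $\omega\ge1$, let $\kappa_\omega$ have Fourier transform
$\chi(\xi/\omega)e^{\tau^2|\xi|^2/2}$. Integration by parts gives
$|\kappa_\omega(z)|\le e^{C\omega^2}(1+|z|)^{-2d-2}$. Put
$V(o,\cdot)=\eta^{-1}\kappa_{\omega(o)}*U(o,\cdot)$ for nonblank $o$, and $V=1$
for the blank. If $g$ is standard Gaussian and $o$ is nonblank, then
$\eta\,\E V(o,x+\tau g)=U(o,x)$. Define
\[
\widehat G_Q(Y)=\int G^*(\mathbf o)\prod_{y\in Y}V(o_y,y)\,d\mathbf o .
\]

For a nonblank transcript with fixed form, levels and labels,
Eqs.~\eqref{eq:w} and \eqref{eq:u} bound the integral of $|V(o,y)|$ over the
points by $e^{C\omega(o)^2}w_Q(y)\prod_m(C2^{-i_m})$. The sum of the last product
over all forms, levels and labels is at most $C^{J+1}\le\exp(C'R^{1/2})$. Since
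$\omega(o)^2\ge R^{1/2}$, there is a constant $C_3$ such that
\begin{equation}\label{eq:V}
\int_{o\text{ nonblank}}e^{-C_3\omega(o)^2}|V(o,y)|\,do\le w_Q(y).
\end{equation}
With Eq.~\eqref{eq:budget}, this shows that $\widehat G_Q$ converges absolutely
and justifies Fubini's theorem. Assign the blank transcript to each undetected
atom. Independence of the atoms then gives
$\E\widehat G_Q=\int G^*\prod_xU(o_x,x)\,d\mathbf o$, and Step 3 gives the bound
on the bias.

\emph{Step 5: the variance.} Deleting a point $y$ from $Y$ removes exactly the
terms in which $o_y$ is not blank. By Eqs.~\eqref{eq:budget} and \eqref{eq:V},
\[
|\widehat G_Q(Y)-\widehat G_Q(Y\setminus\{y\})|
\le e^{CR^{d+1}}w_Q(y)\prod_{y'\ne y}(1+w_Q(y')).
\]
By Eq.~\eqref{eq:w}, the $L^2$ norm of $w_Q(x+\tau g)$ is at most $Cw_Q(x)$, and
$\prod_x(1+Cw_Q(x))\le e^{CR^d}$. Hence, by independence, deleting the
observation of the atom $x$ changes $\widehat G_Q$ by at most
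$e^{CR^{d+1}}w_Q(x)$ in $L^2$. It changes $\sum_Q\widehat G_Q$ by at most
$e^{CR^{d+1}}$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the
variance by the sum of the squares of these changes over the at most $Cn$ atoms.
\end{proof}

A procedure cannot always determine the complex at a given threshold. In a
crystal, for example, many edges have nearly the same length, and they cannot all
be magnified. We therefore stop refining the edges in any crowded range of
lengths.

For a pair $e=\{x,x'\}$ put $\lambda_m(e)=|z_{x,m}-z_{x',m}|$. It differs from
$|x-x'|$ by at most $h_m/4$. Thus
\begin{equation}\label{eq:lambda}
|\lambda_m(e)-\lambda_{m'}(e)|\le h_m/2\qquad(m'\le m).
\end{equation}
Let $K$ be the complex of all simplices on $X$ of dimension at most $k+1$ whose
edges satisfy $\lambda_J\le T+1$. It contains the $(k+1)$-skeleton of $VR_T(X)$,
and each atom lies in at most $C$ of its simplices. A function on edges defines a
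filtration by taking the maximum over the edges of a simplex, with vertices at
zero. Let $f$ be the filtration defined by $\lambda_0$. Let $K_Q$ be the
subcomplex induced by the atoms with $z_{x,J}\in Q$.

\begin{lemma}\label{lem:freeze}
For $Q\in\mathcal Q_\ell$ there is a filtration $f_Q$ of $K_Q$, depending on the
readings, with the following properties.
\begin{enumerate}
\item[(i)] The sublevel sets of $f_Q$ and $f$ in $K_Q$ agree at all but
$C\ell^d/N$ grid values.
\item[(ii)] For each $t$, the complex $\{f_Q\le t\}$ can be determined from the
level-$J$ readings in $Q$ by adaptively requesting at most $28\cdot2^mN$ readings
of each level $m<J$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=J,J-1,\dots,1$, sort the edges that are not yet frozen into the bins
$[ah_m,(a+1)h_m)$, $a\in\Z$, according to $\lambda_m$. If a bin receives more than
$2^mN$ edges, \emph{freeze} them all and set $f_Q(e)=\lambda_m(e)$ for each. For
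edges that are never frozen, set $f_Q(e)=\lambda_0(e)$.

(i) By Eq.~\eqref{eq:lambda}, the sublevel sets can differ only at values within
$h_m$ of a bin frozen at some level $m$. Such a bin accounts for at most
$4\cdot2^m$ grid values and for more than $2^mN$ edges. Each of the at most
$C\ell^d$ edges is frozen at most once.

(ii) Call an edge \emph{live at level $m$} if it was not frozen at a level above
$m$. We maintain a list $A_m$ of live edges whose values $\lambda_m$ are known.
It contains every live edge with $|\lambda_m-t|\le4h_m$, and for every edge
outside the list we already know whether $f_Q\le t$. Initially $A_J$ contains all
edges.

Let $m\ge1$ and $e\in A_m$. If $|\lambda_m(e)-t|>3h_m$, then
Eq.~\eqref{eq:lambda} decides whether $f_Q(e)\le t$. Otherwise all live edges in
the bin of $e$ belong to $A_m$. We then know whether $e$ is frozen at level $m$,
and if so we know $f_Q(e)$. The undecided edges form $A_{m-1}$, and we request the
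level-$(m-1)$ readings of their endpoints. They lie in at most seven unfrozen
bins, so this takes at most $14\cdot2^mN$ requests. An edge that is live at level
$m-1$ with $|\lambda_{m-1}-t|\le4h_{m-1}$ has $|\lambda_m-t|\le3h_m$, so it
belongs to $A_{m-1}$. Finally, $f_Q=\lambda_0$ on $A_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The empty diagram has error at most $Cn$, so we may assume that $n$ is large. Let
$R$ be the largest power of two for which the variance bound in
Lemma~\ref{lem:inversion} is at most $n^{3/2}$. Then
$R\asymp(\log n)^{1/(d+1)}$.

Let $D^\circ$ be the diagram of $X$ with diameters rounded up to the grid. By
Eqs.~\eqref{eq:cellular} and \eqref{eq:norm}, applied on $K$,
\[
W_1(D^\circ,D_k(X))\le Cn/R,\qquad \|\beta_{K,f}-\beta_{D^\circ}\|_*\le Cn/R .
\]

For $Q\in\mathcal Q_\ell$, let $K_Q^-$ be the disjoint union of the complexes of
its $2^d$ dyadic children, or the empty complex if $\ell=1$. It lacks at most
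$C\ell^{d-1}$ simplices of $K_Q$. Put
$\Delta_{Q,g}=\beta_{K_Q,g}-\beta_{K_Q^-,g}$. The sum of $\Delta_{Q,f}$ over the
cubes of all sizes telescopes to $\beta_{K',f}$, where $K'$ is the disjoint union
of the $K_Q$ with $Q\in\mathcal Q_R$. The complex $K'$ lacks at most $Cn/R$
simplices of $K$. So Theorem~\ref{thm:stability}(i) gives
$\|\beta_{K,f}-\beta_{K',f}\|_*\le Cn/R$. By Theorem~\ref{thm:stability}(ii) and
Lemma~\ref{lem:freeze}(i),
\[
\sum_\ell\sum_{Q\in\mathcal Q_\ell}\|\Delta_{Q,f}-\Delta_{Q,f_Q}\|_*
\le C\sum_\ell\frac n{\ell^d}\cdot\ell^{d-1}\cdot\frac{\delta\ell^d}{N}
\le\frac{Cn}R .
\]
These bounds hold for every value of the readings. Therefore
$\bar\beta=\E\sum_Q\Delta_{Q,f_Q}$ satisfies
$\|\bar\beta-\beta_{D^\circ}\|_*\le Cn/R$.

Fix grid values $0\le r\le s<T$. We have $|\Delta_{Q,f_Q}(r,s)|\le C_4\ell^d$ for
a constant $C_4$. By Lemma~\ref{lem:freeze}(ii), used at $r$ and at $s$, the number
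$\Delta_{Q,f_Q}(r,s)/(C_4\ell^d)$ is the output of a procedure. On impossible
inputs we clip this output to $[-1,1]$. Apply Lemma~\ref{lem:inversion}, multiply
by $C_4\ell^d$, and sum over $Q$ and $\ell$. This gives a function
$\widehat\beta(r,s)$ of $Y$ with
\[
\E|\widehat\beta(r,s)-\bar\beta(r,s)|\le C(J+1)\bigl(nR^{-3}+R^dn^{3/4}\bigr)
\le CnR^{-2}.
\]
Set $\widehat\beta=0$ at all other pairs. There are at most $(TR)^2$ pairs to
estimate, and $\|H\|_*\le2\delta\sum|H|$ by Eq.~\eqref{eq:parts}. Hence
$\E\|\widehat\beta-\beta_{D^\circ}\|_*\le Cn/R$.

Only finitely many diagrams arise as $D^\circ$ for specimens in $\mathcal X_n$.
Let $\widehat D$ minimize $\|\beta_{\widehat D}-\widehat\beta\|_*$ among them. By
Eq.~\eqref{eq:norm},
$W_1(\widehat D,D^\circ)\le2\|\widehat\beta-\beta_{D^\circ}\|_*$, and the theorem
follows.
\end{proof}

\section{Optimality of the Rate}\label{sec:lower}

\begin{theorem}[Optimality Theorem]\label{thm:lower}
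There is $T_0=T_0(d)$ such that, for $T\ge T_0$ and all sufficiently large $n$,
every estimator satisfies
\[
\sup_{X\in\mathcal X_n}\ \frac1n\,\E\,W_1\bigl(\widehat D(Y),D_1(X)\bigr)
\ge C^{-1}(\log n)^{-1/(d+1)} .
\]
This includes the case $\eta=1$.
\end{theorem}

We construct two random specimens with different diagrams and almost identically
distributed records. The first lemma turns linear algebra into a point cloud. The
second supplies a linear system whose rank depends on a well-hidden bit. The third
conceals small motions of an atom while keeping it away from the other atoms.
Matrix ranks were encoded in homology, for a different purpose, by Edelsbrunner
and Parsa \cite{EP}.

\begin{definition}
A \emph{local system} is a finite homogeneous linear system over $\F_2$ whose
unknowns and equations are attached to sites of $\Z^d$. Each site has $1000$ slots
for unknowns and $1000$ slots for equations. An equation involves only unknowns
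at $\ell^\infty$ distance at most $1$ from its site. We regard an equation as a
linear form, that is, as a sum of unknowns, and we omit zero forms.
\end{definition}

\begin{lemma}\label{lem:realize}
There is $\Lambda=\Lambda(d)\ge100$ with the following property. Take a local
system, give each equation a time in $[4,5]$, and give some of the unknowns,
called \emph{gates}, a time in $[\Lambda,\Lambda+1]$. Let $\mathcal V_r$ be the
span of the equations with time at most $r$, and $\mathcal W_s$ the span of the
gates with time at most $s$. There is a set $X$ with mutual distances at least
$1$, lying within distance $C$ of the occupied sites dilated by $30000\Lambda$,
such that:
\begin{enumerate}
\item[(i)] For $4\le r\le5.5$ and $|s-\Lambda|\le1$, the map
$H_1(VR_r(X))\to H_1(VR_s(X))$ has rank
$\dim\mathcal V_r-\dim(\mathcal V_r\cap\mathcal W_s)$.
\item[(ii)] The time of a gate affects only one atom, its \emph{apex}. The apex
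lies on a line parallel to $\mathbf e_d$, its \emph{axis}. For a gate at the site
$z$ with time $\sigma$, the last coordinate of the apex is
$30000\Lambda z_d+(\sigma^2-0.81\Lambda^2)^{1/2}$.
\item[(iii)] Gates with the same $z_d$ have distinct axes. Each axis is at
distance at least $1$ from all other axes and from all atoms that are not apexes.
\end{enumerate}
\end{lemma}

\begin{proof}
To the unknown $u$ in slot $\nu$ of the site $z$, assign the center
$q_u=30(1000z+\nu\mathbf e_1)$. Its \emph{circle} is the unit circle about $q_u$
parallel to the $\mathbf e_1\mathbf e_2$-plane. Its \emph{stem} is the segment
from $q_u-\mathbf e_1$ to $q_u-10\mathbf e_1$, and its axis is
$q_u+\R\mathbf e_d$. The balls of radius $10$ about all possible centers are
disjoint.

For an equation, choose a closed path based outside these balls. For each unknown
in the equation, the path travels outside the balls to the end of the stem,
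follows the stem, goes once around the circle, and returns by the same route. Up
to translation there are finitely many pairs consisting of an equation slot and
a form. So we can choose paths for all such pairs periodically with respect to
$30000\Z^d$. Since $d\ge3$, general position in the quotient torus lets us move
the paths by less than $1/100$ to smooth simple closed curves that are disjoint
from each other and from all axes.

Dilate by a large $\Lambda$ and place three kinds of atoms.
\begin{itemize}
\item Along the curve of each equation, place a \emph{ring} of atoms. Consecutive
atoms are at distance in $[2.9,3.1]$, except for one pair whose distance is the
time of the equation.
\item For each unknown $u$, place the vertices of a regular 12-gon $P_u$ of radius
$0.9\Lambda$, concentric and coplanar with its circle.
\item For each gate $u$ with time $\sigma$, place the apex on its axis, above the
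center and at distance $\sigma$ from the vertices of $P_u$.
\end{itemize}
For large $\Lambda$ the curves are far apart and nearly straight at unit scale. We
may therefore assume that all pairs of atoms, other than consecutive atoms of a
ring, are more than $5.5$ apart, and that (ii) and (iii) hold. For
$4\le r\le5.5$, a basis of $H_1(VR_r(X))$ is given by the rings with time at most
$r$.

Now let $|s-\Lambda|\le1$. We claim that each ring is homologous in $VR_s(X)$ to
the sum of the 12-gons of its unknowns. Let $\Omega$ be the union of the open balls
of radius $s/2$ about the atoms. The corresponding statement for geometric
polygons holds in $\Omega$. Indeed, the ring deforms to its original path, the
retraced parts cancel, and each circle deforms to its 12-gon, all within
$\Lambda/4$ of the atoms of the ring. A partition of unity defines a map
$\Omega\to VR_s(X)$ that sends each point into the simplex spanned by the atoms
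within $s/2$ of it. All our polygons have sides shorter than $s/2$, so at a point
of a side this simplex contains both endpoints. Hence the map carries each
geometric polygon to a loop homotopic to its edge cycle. This proves the claim.

If $u$ is a gate with time at most $s$, its apex cones off $P_u$. It remains to
show that the other $P_u$ are independent in $H_1(VR_s(X))$. Fix such a $u$. Its
apex, if there is one, is at least $1.08\Lambda$ from all ring atoms, so it is
isolated. Call the atoms within $0.11\Lambda$ of the circle of $u$ \emph{rim
atoms}, and measure their polar angles from $\mathbf e_1$. Adjacent rim atoms are
less than $80^\circ$ apart, because $1.78\sin40^\circ>1.1$.

Let $A$ and $B$ be the sets of rim atoms with angles in $[0^\circ,120^\circ)$ and
$(-120^\circ,0^\circ)$. An edge from $A$ to $B$ has an endpoint whose angle is
less than $40^\circ$ in absolute value. That endpoint is more than $1.6\Lambda$
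from the stem. So all its neighbors are rim atoms, and they lie in $A\cup B$.
Thus every triangle has an even number of edges from $A$ to $B$. Counting these
edges modulo $2$ gives a cocycle that is $1$ on $P_u$ and $0$ on every other
12-gon. The image in (i) is therefore isomorphic to
$(\mathcal V_r+\mathcal W_s)/\mathcal W_s$.
\end{proof}

The next lemma uses the multiplication property of algebraic-geometry codes, as in
the secret sharing schemes of Chen and Cramer \cite{CC}. We need one fact from
Garcia and Stichtenoth \cite{GS}. For every $t=8^j$, $j\ge1$, there is a function
field over $\F=\F_{64}$ of genus at most $t$ with at least $7t$ rational places.
We identify $\F$ with $\F_2^6$ as a vector space.

\begin{lemma}\label{lem:code}
Let $R=6\cdot8^j$, $I=\{1,\dots,R\}^{d-1}$ and $w=(R/3)^{d-1}$. There are a
subspace $\mathcal C\subset\F^I$ of dimension at least $(R/6)^{d-1}$ and two laws
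$\mathbb P_0,\mathbb P_1$ for a vector $a\in\F^I$ such that:
\begin{enumerate}
\item[(i)] The two laws agree on every set of fewer than $w$ coordinates.
\item[(ii)] Under $\mathbb P_\theta$, the map
$\mathcal C\times\mathcal C^\perp\to\F^I$ given by
$(\xi,\xi')\mapsto(\xi'_i-a_i\xi_i)_{i\in I}$ has a cokernel of dimension
$(1-\theta)\dim\mathcal C$.
\item[(iii)] There is a local system on $I\times[-dR,dR]$, using at most $100$
slots of each kind per site, whose unknowns at $(i,0)$ include the binary
coordinates of $\xi_i$ and $\xi_i'$, and whose solution space projects onto
$\mathcal C\times\mathcal C^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=R/6$. Choose a rational place $P$ and evaluate the Riemann--Roch space
$\mathcal L(2tP)$ at $R$ other rational places. This gives a code
$\mathcal A\subset\F^R$ of dimension greater than $t$. Products of two such
functions lie in $\mathcal L(4tP)$. So every nonzero vector in the span of the
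coordinatewise products of two codewords has at least $R-4t=R/3$ nonzero
coordinates.

Put $\mathcal C=\mathcal A^{\otimes(d-1)}$, and let $\mathcal C^{(2)}$ be the span
of the products of two of its codewords. Minimum weights multiply under tensor
products, so $\mathcal C^{(2)}$ has minimum weight at least $w$. Let $a^*$ be the
indicator of a set of coordinates onto which $\mathcal C$ projects bijectively.
Let $\mathbb P_\theta$ be uniform on $\theta a^*+(\mathcal C^{(2)})^\perp$.

A linear form that is constant on this coset belongs to $\mathcal C^{(2)}$. Hence
fewer than $w$ coordinates of $a$ are always jointly uniform, which proves (i).
The map in (ii) is between spaces of equal dimension. Its kernel is isomorphic to
the null space of the bilinear form $\sum_ia_i\xi_i\tilde\xi_i$ on $\mathcal C$.
This form equals $\theta\sum_ia_i^*\xi_i\tilde\xi_i$, which is zero for
$\theta=0$ and nondegenerate for $\theta=1$. This proves (ii).

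For (iii), an $R\times R$ matrix $A$ can be applied to a vector $x$ stored along
a line of sites, using $R$ further layers. Start from $x^\pm_{i,0}=x_i$ and
$y_{i,0}=A_{ii}x_i$, and impose
\[
x^\pm_{i,l}=x^\pm_{i\pm1,l-1},\qquad
y_{i,l}=y_{i,l-1}+A_{i,i+l}\,x^+_{i,l}+A_{i,i-l}\,x^-_{i,l},
\]
where terms with an index out of range are zero. Then $y_{i,R}=(Ax)_i$. Doing
this in each direction of $I$ in turn applies $A^{\otimes(d-1)}$ in $(d-1)R$
layers. Take $A$ with column space $\mathcal A$. In the negative layers, compute
$\xi$ by applying $A^{\otimes(d-1)}$ to a free vector. In the positive layers,
apply the transpose to $\xi'$ and require the result to be zero. Each unknown or
equation over $\F$ gives six over $\F_2$.
\end{proof}

From now on $\delta_t$ is the point mass at $t$, and $\|\mu\|$ is the total
variation norm of a signed measure. Put $\mathcal Z=\{0\}\cup(\pi/2+\pi\Z)$.

\begin{lemma}\label{lem:hide}
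There is an absolute constant $A$ with the following property. Let $\gamma$ be a
centered Gaussian density on $\R$, let $M$ be a sufficiently large even integer,
and let $0<t\le1/(2AM)$. Then $\delta_t-\delta_{-t}=\mu+\iota$, where $\mu$ is
supported on finitely many points of $[-2M,2M]$ within $1/4$ of $\mathcal Z$, and
\[
\|\mu\|\le CMt,\qquad \|\iota*\gamma\|\le e^{-M^2/C}.
\]
Here $C$ and the lower bound on $M$ depend only on $\gamma$.
\end{lemma}

\begin{proof}
Let $h(z)=Az\cos z$, and consider the open discs of radius $1/4$ about the points
of $\mathcal Z$. For large $A$ we have $|h(z)|\ge2e^{|\operatorname{Im}z|}$
outside the discs, and $|h'|\ge1$ on their real diameters. By Rouch\'e's theorem,
$h$ takes each value in $[-1,1]$ exactly once in each disc. By symmetry under
conjugation, it does so at a real point.

Let $P=\mathsf T_M\circ h$, where $\mathsf T_M$ is the Chebyshev polynomial. This
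is an even entire function with $M$ real simple zeros in each disc. At each zero
$|P'|\ge M$, because $|\mathsf T_M'|\ge M$ at the zeros of $\mathsf T_M$. Since
$|\mathsf T_M(y)|\ge(|y|/2)^M$ for $|y|\ge2$, we have
$|P(z)|\ge e^{M|\operatorname{Im}z|}$ outside the discs.

The $j$th positive zero of $\mathsf T_M$ is $\sin((2j-1)\pi/2M)\ge j/M$. So the
$j$th positive zero of $P$ in the central disc is at least $j/(AM)$. It follows
that all zeros $\zeta$ of $P$ satisfy $|\zeta|\ge2t$, and that
$\sum_\zeta\zeta^{-2}\le CM^2$. Also $0<|P(t)|\le1$.

Let $L\in[M,2M]$ be a multiple of $\pi$, and define
\[
\mu=-\sum_{P(\zeta)=0,\ |\zeta|<L}
\frac{2tP(t)e^{t^2-\zeta^2}}{(\zeta^2-t^2)P'(\zeta)}\,\delta_\zeta,
\qquad \iota=\delta_t-\delta_{-t}-\mu .
\]
The preceding bounds give $\|\mu\|\le CMt$.

For measurable $|\varphi|\le1$, the entire function
$\Psi(z)=\int\varphi(v)\gamma(v-z)\,dv$ satisfies
$|e^{-z^2}\Psi(z)|\le e^{-x^2+By^2}$ at $z=x+iy$, where $B\ge1$ depends only on
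$\gamma$. By the residue theorem,
\[
\int\Psi\,d\iota=\frac1{2\pi i}\oint
\frac{2tP(t)e^{t^2-z^2}\Psi(z)}{(z^2-t^2)P(z)}\,dz,
\]
where the contour bounds the rectangle $|x|\le L$, $|y|\le M/(2B)$. For large $M$
the contour avoids the discs, and on it
\[
|e^{-z^2}\Psi(z)/P(z)|\le e^{-x^2-M|y|/2}\le e^{-M^2/(4B)}.
\]
Its length is at most $CM$. Taking the supremum over $\varphi$ bounds
$\|\iota*\gamma\|$ as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $T_0=\Lambda+2$, and let $R$ be large and of the form in Lemma~\ref{lem:code}.

\emph{Step 1: one block.} Let $S=I\times\F\times\{1,\dots,6\}$. For
$\alpha=(i,\lambda,l)\in S$, let $v_\alpha$ be the $l$th binary coordinate of
$\xi_i'-\lambda\xi_i$. Start from the system in Lemma~\ref{lem:code}(iii). For
$j=1,\dots,R$, add unknowns $y_{\alpha,j}$ and gates $u_{\alpha,j}$ at the site
$(i,j)$. Add the equations $y_{\alpha,1}=v_\alpha$ and
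$y_{\alpha,j}=y_{\alpha,j-1}$ for $j\ge2$. All equations so far have time $4$.
Then add the forms
\[
y_{\alpha,j}+u_{\alpha,j}\quad\text{with time}\quad r_j=4+j/R .
\]
At most $100+2\cdot384$ slots of each kind are used per site.

Given $\theta\in\{0,1\}$, draw independent vectors $a^1,\dots,a^R$ from
$\mathbb P_\theta$, and put $b_{\alpha,j}=\one[a_i^j=\lambda]$. Let
$s_j=\Lambda+1-j/R$. The gate $u_{\alpha,j}$ has the \emph{early} time $s_j$ if
$b_{\alpha,j}=1$, and the \emph{late} time $s_j+1/(2R)$ otherwise. Note that $r_j$
increases with $j$ while $s_j$ decreases. Lemma~\ref{lem:realize} produces a
random point cloud in a cube of side $CR$, which we call a \emph{regular block}.
Only the apexes are random. Let $\Pi_\theta$ be the law of its labeled atoms.

\emph{Step 2: its diagram.} By Lemma~\ref{lem:realize}(i), any point of the
diagram in $(4,5.5]\times(\Lambda-1,\Lambda+1]$ has birth among the $r_j$ and death
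among the early and late times. We compute the multiplicity of $(r_j,s_j)$.

Let $r\le r_j$ and $s\le s_j$. The forms in $\mathcal V_r$ involve only gates of
layers at most $j$, and less than $j$ if $r<r_j$. The space $\mathcal W_s$ is
spanned by gates of layers at least $j$, and greater than $j$ if $s<s_j$. So
$\mathcal V_r\cap\mathcal W_s=0$ unless $(r,s)=(r_j,s_j)$. By inclusion--exclusion
for the rank function, the multiplicity is
$\dim(\mathcal V_{r_j}\cap\mathcal W_{s_j})$.

An element of this intersection is a sum of early gates $u_{\alpha,j}$ for which
the corresponding sum of the $y_{\alpha,j}$ lies in $\mathcal V_4$. Equivalently,
the sum of the $v_\alpha$ vanishes on $\mathcal C\times\mathcal C^\perp$. The
$v_\alpha$ with $b_{\alpha,j}=1$ are exactly the binary coordinates of the map in
Lemma~\ref{lem:code}(ii), with $a=a^j$. Hence the multiplicity is
$6(1-\theta)\dim\mathcal C$.

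Consider the test function
\begin{equation}\label{eq:test}
F(x)=\max\Bigl(0,\ \frac1{2R}-\min_j\|x-(r_j,s_j)\|_\infty\Bigr).
\end{equation}
It vanishes at all points of the diagram other than the $(r_j,s_j)$. Thus a
regular block has
\begin{equation}\label{eq:gap}
F(D_1)=3(1-\theta)\dim\mathcal C .
\end{equation}

\emph{Step 3: concealing one layer.} Fix $j$. On the axis of a gate of layer $j$,
put the origin halfway between the early and late positions of its apex. Choose
the unit of length so that $30000\Lambda$ becomes $\pi$. By
Lemma~\ref{lem:realize}(ii), the two positions are $\pm t$ with $t\le1/R$. Every
other apex on this axis, whether early or late, is within $1/4$ of a nonzero
multiple of $\pi$.

Let $M$ be the largest even integer not exceeding $\epsilon R$, for a small
constant $\epsilon$. Apply Lemma~\ref{lem:hide} to the noise in this coordinate.
The point mass at the position of the apex becomes
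\[
\delta_{\mathrm{late}}+b_{\alpha,j}\,\mu_\alpha+b_{\alpha,j}\,\iota_\alpha ,
\]
where $\|\mu_\alpha\|\le C\epsilon\le1$, and $\iota_\alpha$ has norm at most
$e^{-M^2/C}$ after convolution with the noise. The noise perpendicular to the axis
does not affect this norm. These measures move the apex by at most $CR$ along its
axis, and keep it far from the apexes of other layers. By
Lemma~\ref{lem:realize}(iii), all apexes of layer $j$ can make these moves at once
while the mutual distances in the block stay at least $1$.

Take the tensor product over $\alpha\in S$ and expand it into $3^{|S|}$ terms.
Subtract the expectation for $\theta=1$ from that for $\theta=0$. The coefficient
of each term is a difference of two expectations of a product of the
$b_{\alpha,j}$, so it lies in $[-1,1]$. By Lemma~\ref{lem:code}(i), it vanishes if
fewer than $w$ factors are of type $\mu$ or $\iota$. Each remaining term has at
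least $w/2$ factors of type $\mu$ or at least $w/2$ factors of type $\iota$. All
factors have norm at most $3$, and $|S|\le Cw$.

The terms with at least $w/2$ factors of type $\mu$ have total norm at most
$9^{|S|}(C\epsilon)^{w/2}$. Fix $\epsilon$ so small that this is at most $2^{-w}$.
After convolution with the noise, the other terms have total norm at most
$9^{|S|}e^{-M^2w/(2C)}$. For large $R$ this is at most $\exp(-R^{d+1}/C)$, with a
new constant $C$.

\emph{Step 4: the two priors.} Change $\theta$ from $0$ to $1$ in one layer at a
time. In each step the apexes of the other layers remain at early or late
positions. Summing over the steps gives
\[
\Pi_0-\Pi_1=\rho+\rho',\qquad \|\rho\|\le R2^{-w},\qquad
\|\rho'*\Gamma\|\le\exp(-R^{d+1}/C),
\]
where $\Gamma$ is the joint law of the noise of all atoms in the block. The
measure $\rho$ is supported on configurations with mutual distances at least $1$
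in a fixed cube of side $CR$.

Let $\rho=\rho^+-\rho^-$ be the Jordan decomposition. The positive measures
$\Pi_0+\rho^-$ and $\Pi_1+\rho^+$ differ by $\rho'$. Their masses are at least
$1$ and differ by at most $\|\rho'*\Gamma\|$. Their normalizations $\Pi_0'$ and
$\Pi_1'$ therefore satisfy
\[
\|(\Pi_0'-\Pi_1')*\Gamma\|\le2\exp(-R^{d+1}/C).
\]
Under $\Pi'_\theta$, Eq.~\eqref{eq:gap} holds with probability at least
$1-R2^{-w}$. In all cases $0\le F(D_1)\le CR^d$.

Choose the smallest $R$ of the required form for which the last display is at most
$n^{-2}$. Then $R\asymp(\log n)^{1/(d+1)}$. Place $m$ independent blocks with law
$\Pi'_\theta$ in $[0,n^{1/d}]^d$, in cubes at mutual distance greater than $T$,
where $n/(CR^d)\le m\le n$. This is a random specimen $X\in\mathcal X_n$, and its
diagram is the union of the diagrams of the blocks. With
$F_\theta=3(1-\theta)m\dim\mathcal C$,
\[
\E_\theta|F(D_1(X))-F_\theta|\le CmR^{d+1}2^{-w}\le m .
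\]

\emph{Step 5: conclusion.} The two laws of the labeled noisy atoms differ by at
most $1/n$ in norm. Deleting atoms and forgetting labels cannot increase this. So
the two laws of $Y$ have a common part of mass at least $1/2$, and every
estimator satisfies Le Cam's inequality
\[
\E_0|F(\widehat D)-F_0|+\E_1|F(\widehat D)-F_1|\ge\tfrac12|F_0-F_1| .
\]
For one value of $\theta$, and hence for some fixed specimen,
\begin{equation}\label{eq:final}
\E|F(\widehat D)-F(D_1(X))|\ge\tfrac34m\dim\mathcal C-m\ge\frac n{CR}.
\end{equation}
By Eq.~\eqref{eq:duality}, this proves the theorem.
\end{proof}

Finally, we return to the cardinality distance. Let $D^{>\kappa}$ consist of the
bars of $D$ longer than $\kappa$. Undo the normalization in $d_1^c$ and average
over the cutoff, setting
\[
\mathsf L^c(D,D')=\int_0^1\max\bigl(|D^{>\kappa}|,|D'^{>\kappa}|\bigr)\,
d_1^c\bigl(D^{>\kappa},D'^{>\kappa}\bigr)\,d\kappa ,
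\]
where the integrand is zero if both diagrams are empty.

\begin{corollary}\label{cor:dpc}
For every fixed $c>0$, Theorems \ref{thm:upper} and \ref{thm:lower} hold with
$\mathsf L^c$ in place of $W_1$.
\end{corollary}

\begin{proof}
Take an optimal matching for $W_1$. The integrand is at most $W_1$ plus $c$ times
the number of matched pairs in which exactly one bar survives the cutoff. For a
pair $x,x'$, this happens on a set of cutoffs of measure at most
$2\|x-x'\|_\infty$. Hence $\mathsf L^c\le(1+2c)W_1$, which gives the upper bound.

For large $R$, the function in Eq.~\eqref{eq:test} takes values in $[0,c]$. It is
1-Lipschitz and vanishes on bars of length at most $1$. So
$|F(D)-F(D')|\le\mathsf L^c(D,D')$, and Eq.~\eqref{eq:final} gives the lower
bound.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

A single APT record determines the persistence diagram of a large specimen up to
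an error that is small compared with its volume. No periodicity or statistical
model of the material is needed. For 1-dim holes, the best possible error per unit
volume is of order $(\log n)^{-1/(d+1)}$. It is slower than the rate for Gaussian
deconvolution of a measure and, unlike that rate, it depends on the dimension. By
Eq.~\eqref{eq:duality}, the same estimator recovers all Lipschitz linear summaries
of the diagram that vanish on the diagonal.

These are worst-case results. The specimens of Section~\ref{sec:lower} are
artificial, and the lower bound does not conflict with the accurate classification
of two given lattices in \cite{MMS}. It does show that any method with a
polynomial rate in $W_1$ must assume more about the material than a minimum
distance between atoms. Our estimator requires $\eta$ and $\tau$ to be known, and
we make no claim that it is practical. We have not determined the optimal rate in
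degrees other than one, or in the plane. It would be useful to find physically
natural conditions on an alloy under which recovery is faster.

\end{document}
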